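# Robust Algorithms for Online Projective Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Projective clustering asks for $k$ affine subspaces (*flats*) of dimension $j$ that minimize the sum of squared distances to a dataset. It includes $k$-means ($j=0$) and PCA ($k=1$). We study the online version, in which points arrive in arbitrary order and up to $z$ of them are outliers. Each point must be assigned to a flat, or rejected, before the next one is seen. A flat cannot be moved once it is opened.

Adaptive sampling handles the two special cases, but neither analysis extends to the general problem. We show the following:

1. There is an online $(1+\epsilon)$-approximation, up to an additive error of the user's choice, that opens $\widetilde O(kj)$ flats of dimension $j$ and stores $\widetilde O(kj)$ points, in any ambient dimension. Given an upper bound on the optimum, it rejects only $(1+\delta)z$ points.
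2. This follows from a reduction that applies to every nonnegative loss. An online algorithm for *one* cluster without outliers yields an online algorithm for $k$ clusters with outliers, and the new algorithm stores few points.
3. The number of flats is optimal up to logarithmic factors. Coresets cannot give the result, because estimating the optimum in one pass requires exponential memory.

## 1. Introduction

Two common ways to simplify a dataset are to replace it by a few centers and to project it onto a low-dimensional subspace. Projective clustering combines them: it divides the points into $k$ groups and fits a $j$-dimensional flat to each. It is the standard formulation for data with several linear structures, such as trajectories of several moving objects (see Vidal, 2011).

Even deciding whether $k$ lines cover a planar point set is NP-hard (Megiddo and Tamir, 1982). Offline algorithms therefore either take time exponential in $k$ (Deshpande et al., 2006) or output more than $k$ flats (Feldman et al., 2007; Feldman and Langberg, 2011). The latter algorithms repeatedly remove well-fitted points, and so revisit the data.

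Much less is known when the data is seen once. The usual tool is a coreset, but small coresets need not exist for problems of this kind (Har-Peled, 2004). For points on a bounded integer grid they do exist, with size exponential in $k$ and $j$ (Varadarajan and Xiao, 2012; Tukan et al., 2022).

**Online model.** Points arrive one at a time. On seeing a point, the algorithm decides whether to keep it in memory, and it may open new flats. It must then assign the point to an open flat or mark it as an outlier. Flats, assignments and marks are permanent. A point pays its squared distance to the flat it was assigned on arrival. The input is arbitrary, but does not depend on the algorithm's coins.

For $k$-means, this model goes back to (Meyerson, 2001) and (Liberty et al., 2016). Our starting point is the work of (Bhaskara and Ruwanpathirana, 2020), who showed that adaptive sampling tolerates outliers once the sampling probabilities are capped. Given a good guess for the optimum, they choose $O(k\log n)$ centers, mark $O(z)$ points, and obtain a constant approximation with respect to the final centers. Later work studied the effect of the arrival order and the aspect ratio (Moshkovitz, 2021; Bhattacharjee and Moshkovitz, 2021).

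For PCA, adaptive sampling yields a single subspace of dimension $\widetilde O(j)$ (Bhaskara et al., 2019), even with outliers (Zhu and Shen, 2022). See (Braverman et al., 2020; Woodruff and Zhou, 2026) for related results on one subspace.

In both cases it is clear what to do with a sampled point. In $k$-means it becomes a center, which works because of the triangle inequality. In PCA it joins the only subspace there is. With $k$ flats, the sample is an unlabeled mixture of $k$ clusters. A sample of $T$ points spans about $T^{j+1}$ flats, and we do not know which to open. Running online PCA with rank $k(j+1)$ does not help, since one large subspace does not separate the clusters.

A different approach is to discretize the set of flats and use online non-metric facility location (Alon et al., 2006). In $\mathbb R^D$, this loses a factor proportional to $jD$. Even if $D$ were first reduced to about $kj$, the resulting bound on the number of flats would be of order $k^2j^2$.

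### 1.1. Our results

**Formulating the problem with outliers.** The input $V\subset\mathbb R^D$ has at most $n$ points, each of norm at most $\rho$. The bounds $n\ge2$ and $\rho$ are known. Fix any partition $V=V_{\rm in}\cup V_{\rm out}$ with $|V_{\rm out}|\le z$, unknown to the algorithm. Let OPT be the least cost of fitting $V_{\rm in}$ with $k$ flats of dimension $j$. The algorithm also receives a number $\xi>0$, which serves as a guess for OPT and as the permitted additive error. Write

$$\kappa=\max(2,\ n\rho^2/\xi),\qquad \Lambda=\max(1,\ \log(\mathrm{OPT}/\xi)).$$

Our main result is the following.

**Theorem 1** *Let $k\ge1$, $j\ge0$, $z\ge0$ and $\epsilon,\delta\in(0,1]$. There is a randomized online algorithm that opens a set $C$ of flats of dimension at most $j$ and marks a set $M$ of points, with the following properties:*

1. *The expected cost of $V_{\rm in}\setminus M$ is at most $(1+\epsilon)\mathrm{OPT}+\epsilon\xi$. The expected cost of all of $V\setminus M$ is $O(\mathrm{OPT}+\xi/\delta)$.*
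2. *If $\xi\ge\mathrm{OPT}$, then $\mathbb E|M\cap V_{\rm in}|\le\delta z$, and hence $\mathbb E|M|\le(1+\delta)z$. For every $\xi$, we have $\mathbb E|M|=O(z\Lambda)$.*
3. *The number of flats satisfies*
$$\mathbb E|C|=O\!\left(\frac{k(j+1)}{(\epsilon\delta)^3}\cdot\log(n\kappa)\cdot\log^2 n\cdot\Lambda\right).$$
*The same bound with one fewer factor of $\log n$ holds for the number of kept points. Between arrivals, the algorithm stores only the flats, the kept points, and $O(1)$ numbers per kept point.*
4. *Processing a point takes time $O((j+1)D|C|)$. A kept point takes additional time $D\cdot(ks\log(n\kappa))^{O(s)}$, where $s=O\big(\frac{j+1}{(\epsilon\delta)^2}\log\frac{j+2}{\epsilon\delta}\big)$.*

To our knowledge, this is the first online algorithm for projective clustering whose numbers of flats and stored points are nearly linear in $kj$. The time is polynomial for fixed $j,\epsilon,\delta$, but it is exponential in $j$. Time bounds treat eigendecompositions and one-dimensional root finding as exact.

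For $j=0$, the theorem improves the constant approximation of (Bhaskara and Ruwanpathirana, 2020) to $1+\epsilon$, with points charged on arrival. In exchange it uses two more logarithmic factors and more time, and its centers need not be input points.

The step from one cluster to $k$ clusters uses no geometry. Consider any family of *models* and any loss $\ell(u,F)\ge0$, such that every point $u$ has a model $F_u$ with $\ell(u,F_u)=0$. The online problem is defined as before, with models in place of flats.

**Theorem 2** *Let $\eta=\epsilon\delta/288$. Suppose there is an online algorithm for one cluster without outliers, using any amount of time and memory, with the following guarantee. It is given $\beta\ge\xi$ and at most $n$ points with weights in $(0,n/\eta]$. Whenever one model fits these points with weighted cost $W\le\beta$, it opens at most $N$ models and has expected cost at most $W+\eta\beta/2$.*

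*Then for every $k$ and $z$, there is an online algorithm satisfying parts 1 and 2 of Theorem 1. In expectation, it opens $O(kN^2\eta^{-2}\Lambda\log^2n)$ models and keeps $O(kN\eta^{-2}\Lambda\log n)$ points.*

Thus, if one clean cluster can be served with polylogarithmically many models, then $k$ clusters with outliers can be served with $k\cdot\mathrm{polylog}(n)$ models and stored points, given a good guess $\xi$.

**Lower bounds.** Our last result shows that the factor $j$ in the number of flats is necessary. It also explains why we do not build a coreset.

**Theorem 3**

1. *Let $k,j,r\ge1$ be integers and let $\alpha\ge1$. There are parameters with $z=0$ and $\kappa=(16\alpha+1)^r$ for which the following holds. If a randomized online algorithm has expected cost at most $\alpha\xi$ on all inputs with $\mathrm{OPT}\le\xi$, then on one such input it opens more than $kjr/2$ flats in expectation. For constant $\alpha$, this is $\Omega(kj\log\kappa)$.*
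2. *Let $j=2k-1$ and $D=2k$. A one-pass algorithm that distinguishes $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge2^{-\mathrm{poly}(k)}$ with probability $2/3$ must store $2^{\Omega(k)}$ bits between arrivals. This holds with $z=0$ and $\log n,\log\rho\le\mathrm{poly}(k)$.*

**Techniques and their origins.** Sampling in phases, capping the probabilities and doubling the guess follow (Bhaskara et al., 2019; Bhaskara and Ruwanpathirana, 2020). We combine these with multiplicative weights and randomized rounding, as in online covering (Alon et al., 2006).

Three ideas come from online learning: one expert for each subsequence of the input (Ben-David et al., 2009), weight sharing between experts (Herbster and Warmuth, 1998), and training on a random subsample (Cesa-Bianchi et al., 2005). For a single subspace we use mixtures of projections (Warmuth and Kuzmin, 2008), a log-determinant regularizer (Kotłowski and Neu, 2019), and the identity behind volume sampling (Deshpande et al., 2006).

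The new components are the reduction of Section 3 and the subspace learner of Section 4. The learner's regret does not depend on $D$, and the number of points it remembers depends on neither $D$ nor $\kappa$.

## 2. Notation and outline

We write $\log$ for the base-two logarithm. The algorithm opens models from a family $\mathcal F$ and competes with $k$ models from a subfamily $\mathcal F^*$. The two families are equal except in Section 5. For $C\subseteq\mathcal F$, let $\ell(u,C)=\min_{F\in C}\ell(u,F)$, with $\ell(u,\emptyset)=\infty$. For flats, $\ell(u,F)=d^2(u,F)$.

An *example* is a pair $e=(u,b)$, where $u$ is a point and $b>0$ is a *scale*. The *gain* of a model on $e$ is

$$g_e(F)=\max\big(0,\ 1-\ell(u,F)/b\big).$$

It is the fraction of the cost $b$ that $F$ would save. For a distribution $\pi$ over models, let $g_e(\pi)=\mathbb E_{F\sim\pi}\,g_e(F)$.

**Definition 4 (Learner)** *A learner with memory $s$ has as its state a sequence $Q$ of at most $s$ examples, initially empty. In state $Q$, it predicts a distribution $\pi_Q$ over $\mathcal F$. On receiving $e$, it moves deterministically to a subsequence $\mathrm{next}(Q,e)$ of $(Q,e)$.*

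*It has regret $(\eta,R)$ above scale $b_0$ if the following holds. Take any $m\le n$ examples $e_t=(u_t,b_t)$ with $b_t\ge b_0$, and any $F\in\mathcal F^*$ with $\ell(u_t,F)\le b_t$ for all $t$. If $Q_{t-1}$ is the state just before $e_t$, then*

$$\sum_{t=1}^m g_{e_t}(\pi_{Q_{t-1}})\ \ge\ \sum_{t=1}^m g_{e_t}(F)-\eta m-R.$$

A learner only has to work on sequences that a single model fits. It need not cope with other clusters or with outliers.

### 2.1. Outline of the paper

Section 3 turns any learner into an online clustering algorithm. Section 4 constructs a learner for subspaces and proves Theorem 1. Section 5 proves Theorem 2, and Section 6 proves Theorem 3. The proof of one linear algebra lemma is deferred to Appendix A.

## 3. Online clustering from a learner

In this section we prove the following theorem.

**Theorem 5** *Let $\eta=\epsilon\delta/288$. Suppose we have a learner with regret $(\eta,R)$ above scale $\eta\xi/n$, where $R\ge1$. Then there is an online algorithm satisfying parts 1 and 2 of Theorem 1. In expectation, it keeps $O(kR\eta^{-2}\Lambda\log n)$ points and opens $O(kR\eta^{-2}\Lambda\log^2n)$ models.*

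Set

$$T=\left\lceil \frac{2kR}{\eta^2}\log(2n)\right\rceil,\qquad L=\lceil9\ln n\rceil,\qquad B_0=\frac{16\xi}{\delta}.$$

If $T>n$, opening $F_u$ for every $u$ proves the theorem. We may therefore assume $1/\eta\le T\le n$. When $z=0$, we read $B/(4z)$ as $\infty$. We write $|\nu|$ for the total mass of a nonnegative vector $\nu$.

---

**Algorithm 1: Online clustering with outliers**

**Input:** A stream $V$, a learner, and the parameters above.
**Output:** Models $C$, marked points $M$, and an assignment of the other points.

To *start a phase*, give weight $w(\emptyset)=1$ to the empty state and weight $0$ to all others, and open $L$ independent draws from $\pi_\emptyset$.

Set $B=B_0$ and start a phase. For each arriving point $u$:

1. Let $c_u=\min\big(\ell(u,C),\ \frac{B}{4z},\ \frac BT\big)$. Round $c_u$ down to a multiple $b_u$ of $\eta B/n$.
2. Keep $u$ with probability $p_u=Tc_u/B$.
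3. If $u$ is not kept, mark it when $\ell(u,C)\ge \frac B{4z}$, and otherwise assign it to its best open model.
4. If $u$ is kept, open $F_u$ and assign $u$ to it. If also $b_u>0$, perform a *round* with $e=(u,b_u)$:
   - Start with $\nu=0$. For every state $Q$, add $w(Q)\,g_e(\pi_Q)$ to $\nu(Q)$, and add $w(Q)/T$ to $\nu(\mathrm{next}(Q,e))$.
   - Set $w\leftarrow w+\nu$.
   - Repeat $L$ times independently: draw $Q$ with probability $\nu(Q)/|\nu|$, draw $F\sim\pi_Q$, and open $F$.
5. If $T$ points have been kept in this phase, double $B$ and start a new phase.

---

**Description of Algorithm 1.** Steps 1–3 are capped adaptive sampling. Since we do not know which kept points belong together, step 4 runs the learner on all subsequences of them at once. A state gains weight when its prediction would have served the new point better than the open models. It also creates a successor of small weight that has learned from the new point. We open models by sampling from the *increase* in the weights.

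**Outline of the argument.** If much weight is on predictions that would serve $u$ better, then one of them has probably been opened already. So the total weight grows only linearly with the number of rounds. On the other hand, if an optimal model repeatedly has a large gain, then the weight along some run of the learner grows exponentially. Hence the optimal models have little gain on the kept points. Because points are kept in proportion to their cost, those models would save little on the whole input.

### 3.1. Analysis of a single phase

Fix a phase. Call its initialization round $0$, with $\nu_0$ the unit mass on the empty state. There are at most $T$ further rounds. Let $\nu_t$ be the increment in round $t$, and let

$$\mu_t=\frac1{|\nu_t|}\sum_Q\nu_t(Q)\,\pi_Q$$

be the distribution from which that round draws its models.

**Definition 6** *A target is a set $G(u,b)=\{F:\ell(u,F)<b\}$, where $u\in V$ and $b\le B/T$ is a positive multiple of $\eta B/n$. A phase is successful if the following holds for every target $G$ and every round $t$: if none of the draws in rounds $0,\dots,t$ lies in $G$, then $\sum_{i\le t}\mu_i(G)\le1/3$.*

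**Lemma 7** *Conditioned on everything before it, a phase is successful with probability at least $1-\eta$.*

**Proof** There are at most $n\cdot n/(\eta T)\le n^2$ targets, and they are fixed when the phase starts. For a target $G$, define

$$Z_t=\mathbf 1[\text{all draws in rounds }0,\dots,t\text{ miss }G]\cdot\exp\Big(L\sum_{i\le t}\mu_i(G)\Big).$$

Put $Z_{-1}=1$, and hold $Z_t$ constant after the last round. The distribution $\mu_t$ is determined before the draws of round $t$, and $(1-x)^L\exp(Lx)\le1$ for $x\in[0,1]$. Thus $Z_t$ is a nonnegative supermartingale. By the maximal inequality, it ever exceeds $\exp(L/3)$ with probability at most $\exp(-L/3)\le n^{-3}$. A union bound gives failure probability at most $1/n\le\eta$. ■

**Lemma 8** *In a successful phase, the total weight never exceeds $4T$.*

**Proof** Let $W_t$ be the total weight after round $t$. We show by induction that

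$$|\nu_t|\le3\qquad\text{and}\qquad W_t+T\le T(1+1/T)^{t+1}.$$

Both hold for $t=0$. Suppose round $t\ge1$ has example $e=(u,b_u)$, and let $G=G(u,b_u)$. When $u$ arrived, we had $b_u\le\ell(u,C)$, so all earlier draws missed $G$. The function $g_e$ is at most the indicator of $G$. The weights before the round are $w=\sum_{i<t}\nu_i$, and therefore

$$\sum_Qw(Q)\,g_e(\pi_Q)\le\sum_{i<t}|\nu_i|\,\mu_i(G)\le3\cdot\tfrac13=1.$$

It follows that $|\nu_t|\le1+W_{t-1}/T\le(1+1/T)^t\le3$, and that $W_t+T\le(1+1/T)(W_{t-1}+T)$. This completes the induction. The total weight is at most $1+3T\le4T$. ■

The next lemma separates the clusters from one another.

**Lemma 9** *Let $e_1,\dots,e_m$ be the examples of a successful phase. For every set $C^*\subseteq\mathcal F^*$ of $k$ models,*

$$\sum_{t=1}^m\ \max_{F\in C^*}g_{e_t}(F)\le3\eta T.$$

**Proof** Fix the entire execution of the phase. Assign each round whose maximum is positive to a model attaining it. Consider one $F\in C^*$, and let $I$ be its set of rounds. Every example $(u,b)$ in these rounds has $\ell(u,F)\le b$ and $b\ge\eta\xi/n$.

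For $S\subseteq I$, let $Q_t$ be the learner's state after receiving only the examples $e_i$ with $i\in S$ and $i\le t$. Write $x_t=g_{e_t}(\pi_{Q_{t-1}})\in[0,1]$, and let $w_t$ be the weights after round $t$.

- If $t\notin S$, then $Q_t=Q_{t-1}$, so $w_t(Q_t)\ge(1+x_t)\,w_{t-1}(Q_{t-1})\ge2^{x_t}w_{t-1}(Q_{t-1})$.
- If $t\in S$, then $w_t(Q_t)\ge w_{t-1}(Q_{t-1})/T\ge2^{x_t}w_{t-1}(Q_{t-1})/(2T)$.

Since $w_0(Q_0)=1$, Lemma 8 gives, for every $S$,

$$\sum_{t\in I}x_t\le\log(4T)+|S|\log(2T).\tag{1}$$

Now include each element of $I$ in $S$ independently with probability $\gamma=\eta/\log(2T)$. This randomness is used only in the analysis. The value $x_t$ depends only on $S\cap\{1,\dots,t-1\}$, so it is independent of whether $t\in S$. Applying the regret bound to the subsequence $S$, we obtain

$$\gamma\,\mathbb E\sum_{t\in I}x_t=\mathbb E\sum_{t\in S}x_t\ \ge\ \gamma\sum_{t\in I}g_{e_t}(F)-\eta\gamma|I|-R.$$

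Divide by $\gamma$ and use the expectation of (1). This gives

$$\sum_{t\in I}g_{e_t}(F)\le2\eta|I|+\frac R\eta\log(2T)+\log(4T)\le2\eta|I|+\frac{2R}{\eta}\log(2n).$$

The $k$ sets $I$ are disjoint. Summing over them gives at most $2\eta T+(2kR/\eta)\log(2n)\le3\eta T$. ■

### 3.2. Outliers and the guess for the optimum

We now add up the phases. We do not assume that $\xi\ge\mathrm{OPT}$.

**Proof** [of Theorem 5] Let $C^*$ be an optimal solution for $V_{\rm in}$. (If the optimum is not attained, take a limit.) Let $B_{\rm last}$ be the final value of $B$, and let $\bar B=\mathbb E B_{\rm last}$, which is finite. The values of $B$ over all phases sum to at most $2B_{\rm last}$.

A kept point costs nothing. A point that is not kept has $c_u<B/T$. It is therefore either assigned at cost $c_u$, or marked with $c_u=B/(4z)$. So it suffices to study the quantities $c_u$.

*Inliers.* Let $g_u^*=\max_{F\in C^*}g_{(u,b_u)}(F)$, with $g_u^*=0$ if $b_u=0$. By the definition of gain, $b_u\le\ell(u,C^*)+b_ug_u^*$. Hence

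$$c_u\le\ell(u,C^*)+c_ug_u^*+\eta B_{\rm last}/n.$$

Both $c_u$ and $g^*_u$ are determined before we decide whether to keep $u$. Since $c_u=p_uB/T$,

$$\mathbb E\sum_{u\in V}c_ug_u^*=\mathbb E\sum_{u\text{ kept}}\frac BT\,g_u^*,$$

where $B$ has its value at the arrival of $u$.

A successful phase contributes at most $3\eta B$ to the last sum, by Lemma 9. Any phase contributes at most $B$. By Lemma 7, the expected contribution of a phase, given its past, is at most $4\eta B$. The expected total is thus at most $8\eta\bar B$, and

$$\mathbb E\sum_{u\in V_{\rm in}}c_u\le\mathrm{OPT}+9\eta\bar B.\tag{2}$$

*Outliers.* The cap in step 1 gives $\sum_{u\in V_{\rm out}}c_u\le B_{\rm last}/4$. As $9\eta\le1/4$, we have

$$\mathbb E\sum_{u\in V}c_u\le\mathrm{OPT}+\bar B/2.\tag{3}$$

*The final guess.* Every completed phase contributes exactly its value of $B$ to $\sum_{u\text{ kept}}B/T$. This sum is therefore at least $B_{\rm last}-B_0$, and its expectation is the left side of (3). We conclude that

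$$\bar B\le2(\mathrm{OPT}+B_0).\tag{4}$$

*Cost.* Substitute (4) into (2), and note that $18\eta B_0=\epsilon\xi$ and $18\eta\le\epsilon$. We get

$$\mathbb E\sum_{u\in V_{\rm in}}c_u\le(1+\epsilon)\mathrm{OPT}+\epsilon\xi.\tag{5}$$

Similarly, (3) bounds the expected cost of all unmarked points by $2\,\mathrm{OPT}+16\xi/\delta$.

*Models and kept points.* There are $1+\log(B_{\rm last}/B_0)$ phases. By (4) and Jensen's inequality, this is $O(\Lambda)$ in expectation. Each phase keeps at most $T$ points and opens $O(TL)$ models.

*Marked points.* If $z=0$, no point is marked. Otherwise every marked point has $c_u\ge4\xi/(\delta z)$. If $\mathrm{OPT}\le\xi$, the right side of (5) is at most $3\xi$, and so $\mathbb E|M\cap V_{\rm in}|\le\delta z$.

For general $\xi$, note that every marked point has $p_u=T/(4z)$. Also, $\mathbb E\sum_up_u$ is the expected number of kept points, which is $O(T\Lambda)$. Hence $\mathbb E|M|=O(z\Lambda)$. ■

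The proof is unchanged if some additional models are open from the start.

## 4. Online projective clustering

### 4.1. Learning a single subspace

We first treat linear subspaces. Let $\mathcal F$ consist of the linear subspaces of $\mathbb R^D$ of dimension at most $j$, where $1\le j\le D$.

**Theorem 10** *Let $\eta\in(0,1]$ and $b_0>0$. For points of norm at most $\rho$, there is a learner with memory $s=O(j\eta^{-2}\log(2j/\eta))$ and regret $(\eta,R)$ above scale $b_0$, where*

$$R=\frac j\eta\Big(2+\ln\big(1+s\rho^2/b_0\big)\Big).$$

We identify an example $e=(u,b)$ with the vector $y=u/\sqrt b$, so that $1-g_e(F)=\min(1,d^2(y,F))$. For a state $Q$, let $A_Q=\sum_{y\in Q}yy^\top$. Define

$$\mathcal K=\{X:\ 0\prec X\preceq I,\ \operatorname{tr}(I-X)\le j\},\qquad \Phi(A)=\min_{X\in\mathcal K}\big(\eta\operatorname{tr}(AX)-\ln\det X\big).$$

The objective is strictly convex and tends to infinity as $X$ becomes singular. It thus has a unique minimizer $X_A$. Note that $\Phi(0)=0$.

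Let $A\succeq 0$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and orthonormal eigenvectors $v_i$. The optimality conditions show that $X_A$ has the same eigenvectors, with eigenvalues $1/\max(1,\eta\sigma_i-\theta)$. Here $\theta\ge0$ is the least value for which the trace constraint holds. In particular, $X_A$ is the identity on $\ker A$.

**Description of the learner.** In state $Q$, write $I-X_{A_Q}=\sum_iq_iv_iv_i^\top$. Then $0\le q_i<1$ and $\sum_iq_i\le j$.

To predict, place half-open intervals of lengths $q_i$ end to end, starting at $0$. Choose $\tau\in[0,1)$ uniformly, and output the span of those $v_i$ whose intervals meet $\tau+\mathbb Z$. This picks at most $j$ vectors, and picks $v_i$ with probability $q_i$. The resulting distribution $\pi_Q$ has at most $|Q|+1$ outcomes, and

$$\mathbb E_{F\sim\pi_Q}\,d^2(y,F)=y^\top X_{A_Q}\,y.\tag{6}$$

Let $s$ be the least integer with $s\ge j+2j(2+\ln s)/\eta^2$. To update, append the new vector to $Q$. If $Q$ now has $s$ vectors, *prune* it to the $j$ vectors $Q'\subset Q$ that maximize $\det(I+\eta A_{Q'})$, breaking ties by a fixed rule.

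The analysis uses three properties of $\Phi$, proved in Appendix A. Let $\mathrm{tail}(A)=\sum_{i>j}\sigma_i$. By the Eckart–Young theorem, $\mathrm{tail}(A_Q)\le\sum_{y\in Q}d^2(y,F)$ for every $F\in\mathcal F$.

**Lemma 11** *For every $A\succeq0$ and every vector $y$:*

1. $\Phi(A+yy^\top)-\Phi(A)\ge\ln(1+\eta\,y^\top X_Ay)$.
2. $\Phi(A)\le\eta\,\mathrm{tail}(A)+j+\sum_{i\le j}\ln(1+\eta\sigma_i)$.
3. *If $Q$ has $s$ vectors and is pruned to $Q'$, then $\Phi(A_Q)-\Phi(A_{Q'})\le\eta\,\mathrm{tail}(A_Q)+j(1+\ln s)$.*

Part 3 has no term depending on the lengths of the vectors. This is why the memory does not depend on $\kappa$.

**Proof** [of Theorem 10] Let $y_1,\dots,y_m$ satisfy $d^2(y_t,F)\le1$. Let $A_{t-1}$ be the matrix of the state before $y_t$, and put $x_t=y_t^\top X_{A_{t-1}}y_t$. By (6), the learner's gain at step $t$ is at least $1-\min(1,x_t)$. The gain of $F$ is $1-d^2(y_t,F)$. It therefore suffices to prove

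$$\sum_t\min(1,x_t)\le\sum_td^2(y_t,F)+\eta m+R.\tag{7}$$

For $x\ge0$ we have $\ln(1+\eta x)\ge\eta\min(1,x)-\eta^2/2$. Summing part 1 of Lemma 11 and telescoping gives

$$\eta\sum_t\min(1,x_t)-\frac{\eta^2m}2\ \le\ \Phi(A_m)+\sum_{\text{prunings}}\big(\Phi(A_Q)-\Phi(A_{Q'})\big).\tag{8}$$

At any time, the state consists of at most $j$ vectors that survived the last pruning, together with the *new* vectors that arrived since. Its tail is at most $j+\sum_{y\text{ new}}d^2(y,F)$. By part 3, a pruning contributes to (8) at most

$$\eta\sum_{y\text{ new}}d^2(y,F)+j(2+\ln s).$$

There are at most $m/(s-j)$ prunings. By the choice of $s$, their terms $j(2+\ln s)$ add up to at most $\eta^2m/2$.

The eigenvalues of $A_m$ are at most $s\rho^2/b_0$. So part 2 gives $\Phi(A_m)\le\eta\sum_{y\text{ new}}d^2(y,F)+\eta R$.

Each $y_t$ is new in exactly one of these sums. Substituting into (8) and dividing by $\eta$ proves (7). ■

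### 4.2. From subspaces to flats

**Proof** [of Theorem 1] We may assume $j\le D$. Let $H=20\rho/\epsilon$, and replace each point $u$ by $(u,H)\in\mathbb R^{D+1}$. Run Algorithm 1 with accuracy $\epsilon/2$, using the learner for linear subspaces of dimension at most $j+1$. Open the last coordinate axis at the start. Whenever a subspace $U$ is opened, open the flat $\{v:(v,H)\in U\}$ if it is nonempty. This flat has dimension at most $j$.

*Cost and marks.* For a $j$-flat $F$, the span of $F\times\{H\}$ has dimension $j+1$. Hence the optimum of the lifted instance is at most OPT.

Suppose $(u,H)$ is assigned to $U$, and its projection $(x,h)$ onto $U$ is at distance $a$. Since the last axis is open, $a\le\rho$. The point $v=Hx/h$ lies on the corresponding flat, and

$$\|v-u\|=\frac{\|H(x-u)+(H-h)u\|}{h}\le a\cdot\frac{H+\rho}{H-\rho}.$$

The square of the last factor is at most $1+\epsilon/4$. As $(1+\epsilon/4)(1+\epsilon/2)\le1+\epsilon$, parts 1 and 2 follow from Theorem 5.

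*Number of flats.* Here $\eta=\Theta(\epsilon\delta)$. If $(j+1)/\eta>n$, one flat per point already meets the bound. Otherwise, Theorem 10 with $b_0=\eta\xi/n$ and norm bound $21\rho/\epsilon$ gives $R=O((j+1)\eta^{-1}\log(n\kappa))$. Theorem 5 then gives the bounds in part 3.

*Time and storage.* Step 1 computes one distance for each open subspace. A phase has at most $(T+1)^s$ states. The prediction and successor of a state can be computed in time $D\cdot s^{O(j+1)}$.

The weights are a deterministic function of the examples of the current phase. They can be recomputed at each kept point in time $D\cdot(sT)^{O(s)}$, so they need not be stored between arrivals. Since $T\le\mathrm{poly}(k,s,\log(n\kappa))$, this proves part 4 and the storage claim. ■

## 5. General losses

**Proof** [of Theorem 2] Let $\mathcal A$ be the given algorithm. Let $\mathcal F$ consist of lists of at most $N$ models, where the loss of a list is the least loss of its members. Let $\mathcal F^*$ consist of the lists with one member. We construct a learner with memory $s=\lceil2N/\eta\rceil$.

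The learner appends examples to its state, and empties the state whenever it reaches length $s$. To predict, it runs $\mathcal A$ with $\beta=s\xi$ on the examples in its state, giving $(u,b)$ the weight $\xi/b\le n/\eta$. Its prediction is the distribution of the list that $\mathcal A$ has opened.

Consider a block of at most $s$ examples between two resets, and a model $F$ with $\ell(u_t,F)\le b_t$ throughout. The weighted cost of $F$ is at most $\beta$, so the guarantee of $\mathcal A$ applies.

In a run of $\mathcal A$ on the block, the list $C_{t-1}$ that is open before step $t$ is distributed as the learner's prediction. Moreover,

$$1-g_{e_t}(C_{t-1})\le\frac{\text{cost of }\mathcal A\text{ at step }t}{\xi}+\mathbf 1[\mathcal A\text{ opens a model at step }t].$$

Sum over the block and take expectations. The learner's gain falls short of the gain of $F$ by at most $\eta s/2+N\le\eta s$.

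A sequence of $m$ examples has at most $m/s+1$ blocks. The learner thus has regret $(\eta,R)$ with $R=\eta s=O(N)$. We apply Theorem 5, noting that each list contains at most $N$ models. ■

## 6. Lower bounds

**Proof** [of Theorem 3, part 1] Let $n=kjr$, $a=\sqrt{16\alpha+1}$ and $\xi=n/(16\alpha)$. Give each of the $n$ arrivals its own block of $4(j+1)n$ coordinates. The input consists of $kj$ chains of $r$ points each. A chain is generated by

$$u_0=0,\qquad u_t=a\,u_{t-1}+f_t\quad(1\le t\le r),$$

where $f_t$ is a uniformly random standard basis vector from the block of that arrival.

*The optimum is small.* We have $a^{t-r}u_r-u_t=\sum_{i>t}a^{t-i}f_i$. So each point of a chain has squared distance at most $1/(a^2-1)=1/(16\alpha)$ from the line spanned by the chain's last point. Any $j$ of these lines lie in a common $j$-dimensional subspace. Hence $\mathrm{OPT}\le\xi$.

All squared norms are at most $\rho^2=a^{2r}/(16\alpha)$, which gives $\kappa=(16\alpha+1)^r$.

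*Earlier flats are unlikely to help.* Suppose the algorithm opens at most $n/2$ flats in expectation on this random input. Condition on the history before $u_t$, and let $F$ be an open flat. Let $P$ be the projection onto the linear span of $F-a\,u_{t-1}$, which has dimension at most $j+1$.

If $d^2(u_t,F)<1/2$, then $\|Pf_t\|^2>1/2$. Since $\operatorname{tr}P\le j+1$, at most $2(j+1)$ basis vectors have this property. Averaging over the history, the probability that $u_t$ has squared distance below $1/2$ from some earlier flat is at most

$$\frac{2(j+1)\cdot n/2}{4(j+1)n}=\frac14.$$

In expectation, at most $n/4$ points are this close to an earlier flat, and at most $n/2$ arrivals are accompanied by a new flat. Every other point costs at least $1/2$. The expected cost is at least $n/8>\alpha\xi$, a contradiction. ■

Appending copies of the origin does not change the optimum or the argument. So the bound also applies to streams much longer than the number of flats, with $\kappa$ growing in proportion to $n$.

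For the second part, we give a geometric form of the streaming lower bound for hitting set (see Chitnis et al., 2016). We use the following fact (Kremer et al., 1999). If Alice holds $m$ bits and Bob holds an index, then a one-way protocol in which Bob recovers the indexed bit with probability $2/3$ sends $\Omega(m)$ bits.

**Proof** [of Theorem 3, part 2] Here the flats are hyperplanes in $\mathbb R^{2k}$. For a nonempty proper subset $S\subset[2k]$, let $E_S$ be the subspace on which the coordinates in $S$ vanish, and let $r=2k-|S|$. Let $P_S\subset E_S$ consist of the points whose other coordinates are $(t,t^2,\dots,t^r)$, for $t=1,\dots,kr+1$. Any $r+1$ of these points are affinely independent.

We claim that $k$ hyperplanes cover $\bigcup_{S\in\mathcal S}P_S$ if and only if $\mathcal S$ has a hitting set of size at most $k$. A hitting set gives a cover by coordinate hyperplanes. Conversely, in any cover, some hyperplane contains $r+1$ points of $P_S$. It then contains $E_S$, so its normal is supported in $S$. Choosing one nonzero coordinate of each normal gives a hitting set.

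Alice holds a family $\mathcal S$ of $k$-element subsets of $[2k]$, and streams $P_S$ for each $S\in\mathcal S$. Bob holds a $k$-element set $S_0$, and appends $P_{\{i\}}$ for each $i\notin S_0$. The only possible hitting set is the complement of $S_0$. Thus $\mathrm{OPT}=0$ if and only if $S_0\notin\mathcal S$. The memory passed from Alice to Bob must have $\Omega\big(\binom{2k}k\big)$ bits.

It remains to check the gap. There are $2^{O(k)}$ points, with integer coordinates of size $2^{O(k\log 2k)}$. If $\mathrm{OPT}>0$, then in every clustering some cluster contains $2k+1$ affinely independent points. Their simplex has volume at least $1/(2k)!$ and diameter $2^{O(k\log 2k)}$. Its width is therefore at least $2^{-\mathrm{poly}(k)}$, and so $\mathrm{OPT}\ge2^{-\mathrm{poly}(k)}$. ■

## Appendix A. Proof of Lemma 11

For positive definite $D\times D$ matrices $P$ and $X$, we have

$$\operatorname{tr}(PX)-D-\ln\det X\ge\ln\det P.\tag{9}$$

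This follows by applying $x-1\ge\ln x$ to each eigenvalue of $P^{1/2}XP^{1/2}$.

**Part 1.** First-order optimality of $X_A$ gives $\operatorname{tr}\big((\eta A-X_A^{-1})(X-X_A)\big)\ge0$ for all $X\in\mathcal K$. Equivalently,

$$\eta\operatorname{tr}(AX)\ge\eta\operatorname{tr}(AX_A)+\operatorname{tr}(X_A^{-1}X)-D.$$

Add $\eta\,y^\top Xy-\ln\det X$ to both sides, and apply (9) with $P=X_A^{-1}+\eta yy^\top$. Minimizing over $X$ gives

$$\Phi(A+yy^\top)\ge\eta\operatorname{tr}(AX_A)+\ln\det(X_A^{-1}+\eta yy^\top)=\Phi(A)+\ln(1+\eta\,y^\top X_Ay).$$

The equality is the matrix determinant lemma.

**Part 2.** Take $X$ with eigenvalue $1/(1+\eta\sigma_i)$ on $v_i$ for $i\le j$, and eigenvalue $1$ on the other $v_i$. Then $X\in\mathcal K$, and

$$\eta\operatorname{tr}(AX)\le j+\eta\,\mathrm{tail}(A),\qquad-\ln\det X=\sum_{i\le j}\ln(1+\eta\sigma_i).$$

**Part 3.** Every $X\in\mathcal K$ has $\operatorname{tr}X\le D$. So (9) with $P=I+\eta A$ shows that

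$$\Phi(A)\ge\ln\det(I+\eta A)\quad\text{for every }A\succeq0.\tag{10}$$

For $J\subseteq Q$, let $\Gamma_J\ge0$ be the determinant of the Gram matrix of $J$, with $\Gamma_\emptyset=1$. By the Cauchy–Binet formula, the $r$-th elementary symmetric polynomial of the eigenvalues $\sigma_i$ of $A_Q$ equals $\sum_{|J|=r}\Gamma_J$. In the same way, $\det(I+\eta A_S)=\sum_{J\subseteq S}\eta^{|J|}\Gamma_J$ for every $S\subseteq Q$.

Every $J$ of size at most $j$ is contained in some $S$ of size $j$. Therefore

$$\prod_{i\le j}(1+\eta\sigma_i)\le\sum_{|J|\le j}\eta^{|J|}\Gamma_J\le\sum_{|S|=j}\det(I+\eta A_S)\le s^j\det(I+\eta A_{Q'}).$$

Taking logarithms and using (10) gives $\sum_{i\le j}\ln(1+\eta\sigma_i)\le j\ln s+\Phi(A_{Q'})$. Substituting this into part 2 proves part 3. ■
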